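# On the maximum-norm equivalence of power penalty methods for diagonally dominant complementarity problems and American options

Claude

*Autonomous unpublished manuscript*

**Abstract** A power penalty with exponent $k$ and parameter $\lambda$ has an error of order $\lambda^{-k}$ on a fixed grid, which suggests that raising $k$ is a cheap source of accuracy. We ask how the errors for different exponents are related on one and the same problem. For M-matrices with nonnegative row sums, we show that the maximum-norm error curves of any two exponents agree, after an explicit change of parameter, up to a factor smaller than two. The constants are best possible. Consequently, the uniform order of convergence for one exponent determines that for all others. We then consider American options with bounded continuous payoffs in time-homogeneous Markov models. We determine the maximum-norm error of the time-continuous penalized equation from European prices alone, within a sharp factor that is at most $k+1$. This gives a necessary and sufficient condition for each order of convergence up to $k$. For a Black–Scholes butterfly the order is exactly $k/(k+1)$.

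**Keywords** American option pricing · Linear complementarity problem · Power penalty · Two-sided error estimate · Order of convergence

**Mathematics Subject Classification** 90C33 · 65K15 · 60G40 · 91G60

## 1 Introduction

Penalization is a standard way to impose the early exercise constraint of an American option [3, 13]. After a monotone discretization, the power penalty method computes the solution $W_\lambda^k\in\mathbb R^n$ of

$$AW-\lambda[g-W]_+^{1/k}=f,\tag{1.1}$$

where $A$ is a nonsingular M-matrix, $\lambda>0$ and $k\ge1$. This vector approximates the solution $W^*$ of the linear complementarity problem

$$W\ge g,\qquad AW-f\ge0,\qquad (W-g)^T(AW-f)=0.\tag{1.2}$$

We denote the error by

$$E_k(\lambda)=\|W^*-W_\lambda^k\|_\infty .$$

Upper bounds of order $\lambda^{-k/2}$ and $\lambda^{-k}$ in various norms are given in [11–13]. Related bounds for systems with interconnected obstacles appear in [10]. For the linear penalty ($k=1$), Howison, Reisinger and Witte [6], building on Jakobsen [7], obtained order $1$ for payoffs with convex kinks and order $1/2$ for concave kinks. They supported the sharpness of these orders by matched asymptotics and computation. First-order bounds for reflected backward stochastic equations are given in [4]. We are not aware of a two-sided estimate that holds for all parameters and payoffs, even for $k=1$.

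Sun, Liu and Yang [11] compared different exponents at a *common* value of $\lambda$. They showed that the larger exponent gives the better solution if the constraint violation is at most one. Their result prompts a further question. If the parameter is allowed to change, does a larger exponent achieve anything that the linear penalty does not?

We answer this question in the maximum norm when $A$ has nonnegative row sums. In that case all exponents have the same error curve, up to a change of parameter and constants that depend only on the exponents. For instance, if the linear penalty with parameter $\mu$ has error $t$, then the penalty with $k=2$ and $\lambda=\mu\sqrt t$ has an error between $3t/4$ and $t$. It follows that, if $\alpha_k$ is the order of convergence of exponent $k$ uniformly over a family of such problems, then

$$\frac1{\alpha_k}-\frac1k\quad\text{does not depend on }k.$$

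Thus arbitrarily high uniform order is available only if the linear penalty already has order one.

For American options we also identify the error curve. Suppose that the model is a time-homogeneous Markov process and the payoff is bounded and continuous. Let $\kappa(\tau)$ be the largest amount by which the payoff exceeds the *European* price at time to maturity $\tau$. Let $\Theta$ be the supremum, over the life of the option, of the roots of

$$\theta+\lambda\tau\theta^{1/k}=\kappa(\tau).$$

We prove that the maximum-norm error of the time-continuous penalized equation lies between $\Theta$ and $s_k\Theta$. Here $s_1=2$, $s_2=(3+\sqrt5)/2$, $s_k\le k+1$, and both bounds are sharp. For implicit time stepping, we give a sharp bound on the error of the whole computation in terms of its first step.

Several ingredients are known. The comparison principle is that of [9, 11], and shifting a penalized solution by a constant is a standard device [7, 10]. The lower bound on a penalized value by a linear resolvent is used in [2]. The comparison of resolvents with semigroups is modelled on the direct and converse theorems of approximation theory [1]. For augmented Lagrangian methods, a power term is interpreted as a classical term with a solution-dependent parameter in [8].

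Section 2 compares the solutions of (1.1) for different exponents. Section 3 extends the comparison to nonlinear Jacobi iterates. Section 4 treats American options.

## 2 Comparison of penalized solutions with different exponents

Let $\mathbf 1=(1,\dots,1)^T$. Throughout Sects. 2 and 3 we assume that

$$A\text{ is a nonsingular M-matrix and }A\mathbf 1\ge0 .$$

Problems (1.1) and (1.2) then have unique solutions; see [9, Sect. 13.5] and [11]. We exclude the trivial case $A^{-1}f\ge g$, in which every penalized solution equals $W^*$. Scalar functions act on vectors componentwise.

We shall use the maximum principle

$$(Az)_i\le0\ \text{ whenever } z_i>0\quad\Longrightarrow\quad z\le0.\tag{2.1}$$

Indeed, if $I=\{i\mid z_i>0\}$ were nonempty, the hypothesis would give $A_{II}z_I\le0$, contradicting $A_{II}^{-1}\ge0$.

**Lemma 2.1** *Let $\psi:\mathbb R\to\mathbb R$ be nondecreasing and $\delta\ge0$. If*

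$$AU-f\le\psi(g-U+\delta\mathbf 1)\quad\text{and}\quad AW-f\ge\psi(g-W),$$

*then $U\le W+\delta\mathbf 1$.*

*Proof* Put $z=U-W-\delta\mathbf 1$. If $z_i>0$, then $g_i-U_i+\delta<g_i-W_i$. Hence $(Az)_i\le(AU-AW)_i\le0$, and (2.1) applies. □

**Lemma 2.2** *We have $W_\lambda^k\le W^*$ and*

$$E_k(\lambda)=\|[g-W_\lambda^k]_+\|_\infty>0.\tag{2.2}$$

*For $\lambda_1<\lambda_2$,*

$$E_k(\lambda_2)\le E_k(\lambda_1)\le(\lambda_2/\lambda_1)^kE_k(\lambda_2).\tag{2.3}$$

*In particular, $E_k$ is continuous and $\lambda E_k(\lambda)^{1/k}$ is nondecreasing.*

*Proof* Write $W=W_\lambda^k$ and $t=\|[g-W]_+\|_\infty$. If $t=0$, then $A^{-1}f=W\ge g$, which was excluded.

Where $W_i>W_i^*$, the penalty vanishes and $(AW)_i=f_i\le(AW^*)_i$. Thus $W\le W^*$ by (2.1). Next, $Z=W+t\mathbf 1$ satisfies $Z\ge g$ and $AZ\ge f$. Where $W_i^*>Z_i$, complementarity gives $(AW^*)_i=f_i\le(AZ)_i$, so $W^*\le Z$. Together with $W^*\ge g$, this proves (2.2).

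The first inequality in (2.3) follows from Lemma 2.1 with $\delta=0$. For the second, let $q=(\lambda_2/\lambda_1)^k$ and $t=E_k(\lambda_2)$. For $x\le t$,

$$\lambda_2[x]_+^{1/k}=\lambda_1[qx]_+^{1/k}\le\lambda_1[x+(q-1)t]_+^{1/k}.$$

Lemma 2.1 yields $W_{\lambda_2}^k\le W_{\lambda_1}^k+(q-1)t\mathbf 1$. Hence $E_k(\lambda_1)\le qt$. □

For $1\le l<k$, define

$$p=\frac lk,\qquad c=\max_{u\ge0}(u^p-u)=(1-p)\,p^{p/(1-p)}\in(0,1).$$

The maximum is attained at $u_0=p^{1/(1-p)}$. For $l=1$ and $k=2$, we have $c=1/4$.

**Lemma 2.3** *Let $\lambda,\mu,t>0$ satisfy*

$$\lambda t^{1/k}=\mu t^{1/l},\tag{2.4}$$

*and put $\phi(x)=\lambda[x]_+^{1/k}$ and $\psi(x)=\mu[x]_+^{1/l}$. Then $\psi(x)\le\phi(x)$ for $x\le t$, and $\phi(x)\le\psi(x+ct)$ for all $x$.*

*Proof* Both claims are clear for $x\le0$. For $x=ut>0$, they reduce to $u\le u^p$ for $u\le1$ and to $u^p\le u+c$, respectively. □

We can now state the equivalence theorem.

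**Theorem 2.1** *Let $1\le l<k$ and assume (2.4). If $t=E_k(\lambda)$ or $t=E_l(\mu)$, then*

$$W_\mu^l\le W_\lambda^k\le W_\mu^l+ct\mathbf 1.\tag{2.5}$$

*In particular:*

(i) *if $t=E_k(\lambda)$, then $t\le E_l(\mu)\le(1+c)t$;*

(ii) *if $t=E_l(\mu)$, then $(1-c)t\le E_k(\lambda)\le t$.*

*In each case, (2.4) defines an increasing bijection of $(0,\infty)$ between $\lambda$ and $\mu$. None of the four constants in (i) and (ii) can be improved, even for $n\le2$.*

*Proof* By Lemma 2.3, $AW_\lambda^k-f\le\psi(g-W_\lambda^k+ct\mathbf 1)$. Lemma 2.1 gives the right inequality in (2.5).

If $t=E_k(\lambda)$, then $g-W_\lambda^k\le t\mathbf 1$, and hence $AW_\lambda^k-f\ge\psi(g-W_\lambda^k)$. If $t=E_l(\mu)$, we obtain in the same way $AW_\mu^l-f\le\phi(g-W_\mu^l)$. In both cases, Lemma 2.1 with $\delta=0$ gives the left inequality. As both solutions lie below $W^*$,

$$E_k(\lambda)\le E_l(\mu)\le E_k(\lambda)+ct,$$

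which proves (i) and (ii).

The two changes of parameter are

$$\mu=\lambda\,E_k(\lambda)^{1/k-1/l}\quad\text{and}\quad \lambda=\mu^p\big(\mu E_l(\mu)^{1/l}\big)^{1-p}.$$

By Lemma 2.2, each is a positive power of the variable times a positive, continuous, nondecreasing function. Each is therefore an increasing bijection.

It remains to prove sharpness. For $n=1$, the number $g-t$ solves both equations, so the two errors are equal. For the other two constants, take $\lambda=\mu=t=1$, $g=0$ and

$$A=\begin{pmatrix}\varepsilon&0\\-1/\varepsilon&1/\varepsilon\end{pmatrix}.$$

Given $0<v<1$ and an exponent $j$, choose $f$ so that $W_1^j=-(v,1)^T$. Then $E_j(1)=1$. For another exponent $j'$, the vector $x=-W_1^{j'}$ solves

$$\varepsilon x_1+[x_1]_+^{1/j'}=\varepsilon v+v^{1/j},\qquad x_2-x_1+\varepsilon[x_2]_+^{1/j'}=1-v+\varepsilon .$$

As $\varepsilon\to0$, it tends to $(v^{j'/j},\,1-v+v^{j'/j})^T$. The choice $(j,j',v)=(k,l,u_0)$ gives $E_l(1)\to1+c$. The choice $(j,j',v)=(l,k,u_0^p)$ gives $E_k(1)\to\max\{u_0,1-c\}=1-c$. □

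*Remark 2.1* (i) The right inequality in (2.5) was proved for every $t>0$. Thus, if exponent $k$ has error at most $t$ in a single component, such as today's price at the spot, then exponent $l$ with $\mu=\lambda t^{1/k-1/l}$ has error at most $(1+c)t$ there.

(ii) The condition $A\mathbf 1\ge0$ cannot be omitted. In the example above, replace the entry $-1/\varepsilon$ by $-R/\varepsilon$ with $R>1$, and choose $f$ so that $W_1^k=-(1/R,1)^T$. Then $f\le0$, $W^*=0$ and $E_k(1)=1$. The same computation gives $E_l(1)\to R^{1-p}$, which is arbitrarily large.

To compare orders of convergence, define for $\nu\ge0$

$$N_k(\nu)=\sup_{\lambda>0}\lambda E_k(\lambda)^{\nu+1/k}.$$

This is the least constant $N$ such that $E_k(\lambda)\le(N/\lambda)^{k/(1+k\nu)}$ for all $\lambda>0$.

**Theorem 2.2** *For $1\le l<k$ and $\nu\ge0$,*

$$N_k(\nu)\le N_l(\nu)\le(1+c)^{\nu+1/l}N_k(\nu).\tag{2.6}$$

*Moreover, $N_k(0)=\Lambda:=\|AW^*-f\|_\infty$ for every $k\ge1$.*

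*Proof* With $\mu$ as in Theorem 2.1(i),

$$\lambda E_k(\lambda)^{\nu+1/k}\le\mu E_l(\mu)^{\nu+1/l}\le(1+c)^{\nu+1/l}\lambda E_k(\lambda)^{\nu+1/k}.$$

Since $\mu$ ranges over $(0,\infty)$, taking suprema proves (2.6).

By (2.2), $\lambda E_k(\lambda)^{1/k}=\|AW_\lambda^k-f\|_\infty$. This quantity is nondecreasing in $\lambda$, and it is bounded because $A^{-1}f\le W_\lambda^k\le W^*$. Hence $E_k(\lambda)\to0$, and the quantity increases to $\Lambda$. □

*Remark 2.2* The constants in (2.6) do not depend on $n$, $A$, $f$ or $g$. Consider any family of problems, for example all meshes for one option. A uniform bound $E_k(\lambda)\le C\lambda^{-\alpha_k}$, with $0<\alpha_k\le k$, is equivalent to a uniform bound $E_l(\lambda)\le C'\lambda^{-\alpha_l}$, where

$$\frac1{\alpha_k}-\frac1k=\frac1{\alpha_l}-\frac1l .$$

Orders above $k$ are excluded by (2.3). If the linear penalty has no uniform order above $\alpha<1$, then no exponent attains the uniform order $\alpha/(1-\alpha)$.

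For the present class of matrices, the next corollary replaces the sufficient conditions of [11, Theorem 2.2] by an exact one. The threshold is the one familiar from exact penalty theory [5].

**Corollary 2.1** *For fixed $\lambda$, we have $W_\lambda^k\to W^*$ as $k\to\infty$ if and only if $\lambda\ge\Lambda$.*

*Proof* If the solutions converge, then $\Lambda=\lim_k\lambda E_k(\lambda)^{1/k}\le\lambda$.

Conversely, let $\lambda\ge\Lambda$ and $\varepsilon>0$, and put $U=W^*-\varepsilon A^{-1}\mathbf 1$. For large $k$ we have $\Lambda-\varepsilon\le\lambda\varepsilon^{1/k}$. Since $(AW^*-f)_i>0$ implies $U_i\le g_i$, it follows that

$$AU-f\le\lambda[g-U+\varepsilon\mathbf 1]_+^{1/k}.$$

Lemma 2.1 gives $W_\lambda^k\ge W^*-\varepsilon(A^{-1}\mathbf 1+\mathbf 1)$, and $\varepsilon$ is arbitrary. □

## 3 Nonlinear Jacobi iteration with different exponents

The comparison remains useful when the equations are solved only approximately. Write $A=D+B$, where $D$ is the diagonal of $A$. With $\phi$ and $\psi$ as in Lemma 2.3, the nonlinear Jacobi iterations of [11] are

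$$DY^{m+1}-\phi(g-Y^{m+1})=f-BY^m,\qquad DZ^{m+1}-\psi(g-Z^{m+1})=f-BZ^m .$$

**Theorem 3.1** *Let $1\le l<k$, let $t>0$ satisfy (2.4), and let $Y^1=Z^1\le W^*$. Then, for every $m$,*

$$Y^m\le W^*,\qquad Z^m\le W^*,\qquad Y^m\le Z^m+ct\mathbf 1 .$$

*In particular, $\|W^*-Y^m\|_\infty\le t$ implies $\|W^*-Z^m\|_\infty\le(1+c)t$.*

*Proof* We argue by induction. The left-hand sides of both iterations are strictly increasing in each component of the unknown, and $B\le0$. Since

$$DW^*-\phi(g-W^*)=DW^*\ge f-BW^*\ge f-BY^m,$$

we have $Y^{m+1}\le W^*$. The same argument applies to $Z^{m+1}$. For $U=Y^{m+1}-ct\mathbf 1$, Lemma 2.3 gives

$$DU-\psi(g-U)\le f-BY^m-ctD\mathbf 1\le f-BZ^m-ctA\mathbf 1\le f-BZ^m .$$

Therefore $U\le Z^{m+1}$. □

Thus any accuracy reached in $m$ sweeps with $k=2$ is reached, within a factor $5/4$, in $m$ sweeps of the matched linear penalty.

## 4 Applications to American options

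### 4.1 The penalized equation in continuous time

Let $X$ be a time-homogeneous Markov process with right-continuous paths in a metric space. Let the payoff $g$, the running income $b$ and the interest rate $r\ge0$ be bounded continuous functions of the state. Put

$$\rho_s=\exp\Big(-\int_0^sr(X_u)\,du\Big),\qquad P_\tau v(S)=\mathbb E_S[\rho_\tau v(X_\tau)].$$

We assume that $P_\tau v(S)$ is continuous in $(\tau,S)$ whenever $v$ is bounded and continuous. For $0\le\tau\le T$, the European and American values are

$$U(\tau)=P_\tau g+\int_0^\tau P_sb\,ds,\qquad V^*(\tau,S)=\sup_{\zeta\le\tau}\mathbb E_S\Big[\rho_\zeta g(X_\zeta)+\int_0^\zeta\rho_sb(X_s)\,ds\Big].$$

The supremum is over stopping times of the usual augmented filtration. With $\phi(x)=\lambda[x]_+^{1/k}$, the penalized equation in integral form is

$$V(\tau)=U(\tau)+\int_0^\tau P_{\tau-s}\,\phi(g-V(s))\,ds.\tag{4.1}$$

This setting includes Black–Scholes and exponential Lévy models with any number of assets. It also includes the semidiscrete system

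$$V'+LV-\phi(g-V)=b,\qquad V(0)=g,\tag{4.2}$$

when $L$ has nonpositive off-diagonal entries and $L\mathbf 1\ge0$. In that case $P_\tau=e^{-\tau L}$. Summing the rows shows that the fitted finite volume scheme in [11, Sect. 5.1] is of this type.

Let $V$ be a bounded continuous solution of (4.1), and fix $\tau$. By the Markov property and integration by parts, for every $\mu\ge0$ the process

$$e^{-\mu s}\rho_sV(\tau-s,X_s)+\int_0^se^{-\mu u}\rho_u\,\big(b+\phi(g-V)+\mu V\big)(\tau-u,X_u)\,du\tag{4.3}$$

is a bounded right-continuous martingale on $0\le s\le\tau$. This holds with any continuous function in place of $\phi$.

**Lemma 4.1** *Equation (4.1) has a unique bounded continuous solution. It satisfies $V\le V^*$ and*

$$\mathcal E_k(\lambda):=\sup_{\tau,S}(V^*-V)=\sup_{\tau,S}[g-V]_+ .$$

*Proof* Let $V_1,V_2$ be bounded continuous solutions for continuous nondecreasing penalties $\psi_1,\psi_2$. Suppose that $\psi_1(x)\le\psi_2(x+\delta)$ for all $x$, where $\delta\ge0$. Let $\zeta\le\tau$ be the first $s$ at which $(V_1-V_2)(\tau-s,X_s)\le\delta$. Before $\zeta$ we have $\psi_1(g-V_1)\le\psi_2(g-V_2)$. Optional stopping in (4.3) with $\mu=0$ therefore gives $V_1\le V_2+\delta$. Taking $\delta=0$ proves uniqueness.

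For a Lipschitz penalty, and so for $k=1$, existence follows by Picard iteration. For $k>1$, use the Lipschitz penalties $\phi_j(x)=\min\{\phi(x),j[x]_+\}$. They satisfy

$$\phi_j(x)\le\phi(x)\le\phi_j(x+\delta_j),\qquad \delta_j=(\lambda/j)^{k/(k-1)}\to0 .$$

By the first paragraph, their solutions form a uniform Cauchy sequence. The limit solves (4.1), because $\phi_j\to\phi$ uniformly.

Now put $t=\sup[g-V]_+$. Stopping (4.3), with $\mu=0$, at an arbitrary $\zeta\le\tau$ gives $V\ge V^*-t$. Stopping it when $V\le g$ for the first time gives $V\le V^*$, since the penalty vanishes until then. Finally, $V^*\ge g$ gives $\sup(V^*-V)\ge t$. □

Define

$$\kappa(\tau)=\sup_S\,[g(S)-U(\tau,S)]_+,$$

and let $\theta(\tau)\ge0$ be the root of

$$\theta+\lambda\tau\theta^{1/k}=\kappa(\tau).\tag{4.4}$$

This is a scalar equation of the kind solved in [11, Sect. 4]. The number $\Theta=\sup_{0\le\tau\le T}\theta(\tau)$ is the least nonnegative number satisfying

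$$\kappa(\tau)\le\Theta+\lambda\tau\Theta^{1/k},\qquad0\le\tau\le T.\tag{4.5}$$

Let $s_k>1$ be the unique root of $s^{-1}+s^{-1/k}=1$. Then $s_1=2$ and $s_2=(3+\sqrt5)/2$. Moreover $s_k\le k+1$, because concavity gives $s_k-1=s_k^{1-1/k}\le1+(1-1/k)(s_k-1)$.

**Theorem 4.1** *Under the assumptions of this subsection, for all $k\ge1$ and $\lambda>0$,*

$$\Theta\le\mathcal E_k(\lambda)\le s_k\Theta .$$

*For each $k$, both constants are best possible, already for (4.2) with at most two states.*

*Proof* Write $\mathcal E=\mathcal E_k(\lambda)$. The proof has three parts.

*The lower bound.* By Lemma 4.1, $\phi(g-V)\le\lambda\mathcal E^{1/k}$. Thus (4.1) gives

$$g-U(\tau)\le g-V(\tau)+\lambda\tau\mathcal E^{1/k}\le\mathcal E+\lambda\tau\mathcal E^{1/k}.$$

The minimality of $\Theta$ in (4.5) shows that $\Theta\le\mathcal E$.

*The upper bound.* We may assume $\mathcal E>0$. Take $\mu=\lambda\mathcal E^{1/k-1}$. Then $\phi(x)\ge\mu x$ for every $x\le\mathcal E$, and hence

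$$\phi(g-V)+\mu V\ge\mu g .$$

Taking expectations in (4.3) at $s=\tau$ and using Fubini's theorem, we obtain

$$V(\tau)\ge e^{-\mu\tau}P_\tau g+\int_0^\tau e^{-\mu s}P_s(b+\mu g)\,ds=e^{-\mu\tau}U(\tau)+\int_0^\tau\mu e^{-\mu s}U(s)\,ds .$$

The last expression averages $U$ against a probability measure on $[0,\tau]$ with mean $(1-e^{-\mu\tau})/\mu\le1/\mu$. Therefore (4.5) gives

$$\mathcal E\le\Theta+\frac{\lambda\Theta^{1/k}}{\mu}=\Theta+\Theta^{1/k}\mathcal E^{1-1/k}.$$

Thus $\Theta>0$, and $s=\mathcal E/\Theta$ satisfies $1\le s^{-1}+s^{-1/k}$. This means $s\le s_k$.

*Sharpness.* Let $\lambda=1$ and write $x=g-V$. First take one state with $L=0$, $g=0$ and $b=-1$. Then $x'=1-[x]_+^{1/k}$, so $\mathcal E\le1$. Since $\kappa(\tau)=\tau$, we have $\Theta\to1$ as $T\to\infty$. The lower constant is therefore sharp.

Next put $\varepsilon=1/s_k$, so that $1-\varepsilon=\varepsilon^{1/k}$. For $R>0$, take

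$$\pi=(1-\varepsilon,\varepsilon)^T,\quad L=R(I-\mathbf 1\pi^T),\quad g=(0,-1)^T,\quad b=-(1-\varepsilon)\mathbf 1 .$$

Then

$$g-U(\tau)=(1-e^{-R\tau})(g+\varepsilon\mathbf 1)+(1-\varepsilon)\tau\mathbf 1\le(\varepsilon+\varepsilon^{1/k}\tau)\mathbf 1,$$

so $\Theta\le\varepsilon$ for all $R$ and $T$.

Fix $0<\eta<1$ and choose $R$ with $e^{-R}+1/R\le1-\eta$. Suppose that $\mathcal E\le\eta$. The difference $d=V_1-V_2$ of the two components satisfies $d'\le-Rd+1$ and $d(0)=1$. Hence $x_2=x_1-1+d\le0$ for $\tau\ge1$. Since $\pi^TL=0$,

$$(\pi^Tx)'=1-\varepsilon-\pi^T\phi(x).$$

This derivative is at least $-1$ for $\tau\le1$, and at least $(1-\varepsilon)(1-\eta^{1/k})>0$ for $\tau\ge1$. For large $T$ this contradicts $\pi^Tx\le\eta$. Thus $\mathcal E>\eta\ge\eta s_k\Theta$ for large $T$, and $\eta$ can be arbitrarily close to one. □

### 4.2 Orders of convergence

Theorem 4.1 reduces the order of the method to the short-time behaviour of European prices.

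**Corollary 4.1** *Under the assumptions of Sect. 4.1, let $0<\gamma\le1$. Then*

$$\mathcal E_k(\lambda)=O\big(\lambda^{-k\gamma/(\gamma+k(1-\gamma))}\big)\ \text{ as }\lambda\to\infty\quad\Longleftrightarrow\quad\kappa(\tau)=O(\tau^\gamma)\ \text{ as }\tau\to0 .$$

*More precisely, with $\nu=1/\gamma-1$ and $0^0=1$, put*

$$H=\frac{\nu^\nu}{(1+\nu)^{1+\nu}}\sup_{0<\tau\le T}\frac{\kappa(\tau)^{1+\nu}}{\tau}.$$

*Then*

$$H\le\sup_{\lambda>0}\lambda\,\mathcal E_k(\lambda)^{\nu+1/k}\le s_k^{\nu+1/k}H.\tag{4.6}$$

*Proof* Fix $\tau>0$ with $\kappa(\tau)>0$. As $\lambda$ ranges over $(0,\infty)$, the root of (4.4) ranges over $(0,\kappa(\tau))$, and

$$\lambda\theta^{\nu+1/k}=\theta^\nu(\kappa(\tau)-\theta)/\tau .$$

Taking the supremum over $\theta$ and then over $\tau$ gives $\sup_\lambda\lambda\Theta^{\nu+1/k}=H$. Theorem 4.1 now yields (4.6). The equivalence follows because $\kappa$ is bounded and $\mathcal E_k(\lambda)\le\sup_\tau\kappa(\tau)$, the latter since $V\ge U$. □

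In the following examples, $X$ is the Black–Scholes process with constant $r>0$ and $\sigma>0$, without dividends, and $b=0$.

*Example 4.1* For the put $g(S)=[K-S]_+$, Jensen's inequality gives $U(\tau,S)\ge[Ke^{-r\tau}-S]_+$. Letting $S\to0$ then shows that $\kappa(\tau)=K(1-e^{-r\tau})$. Thus $\gamma=1$, and the full order $k$ is attained.

*Example 4.2* Consider the butterfly $g(S)=[w-|S-K|]_+$ with $0<w<K$. We show that there are constants $C',C>0$ such that, for each fixed $\tau\in(0,T]$ and all large $\lambda$,

$$C'\lambda^{-k/(k+1)}\le V^*(\tau,K)-V(\tau,K)\le\mathcal E_k(\lambda)\le C\lambda^{-k/(k+1)}.\tag{4.7}$$

For $S\le K+w$, we have

$$g(S)-U(\tau,S)\le wr\tau+\mathbb E_S|X_\tau-S|=O(\sqrt\tau),$$

and for larger $S$ the left side is nonpositive. Corollary 4.1 with $\gamma=1/2$ gives the upper bound in (4.7). In particular, $\phi(g-V)\le C_1\lambda^{k/(k+1)}$ for some $C_1>0$.

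For the lower bound, let $\bar V(S)=w\min\{S/K,1\}$. Then $\bar V\ge g$, and Jensen's inequality gives $P_s\bar V\le\bar V$. Hence $V\le V^*\le\bar V$. Since $\mathbb E_K[K-X_s]_+/\sqrt s\to\sigma K/\sqrt{2\pi}$ as $s\to0$, there is $C_2>0$ such that

$$P_s\bar V(K)\le w-\frac wK\,\mathbb E_K[K-X_s]_+\le w-C_2\sqrt s,\qquad 0\le s\le T .$$

By (4.3) with $\mu=0$, for $0\le s\le\tau$,

$$V(\tau,K)\le w-C_2\sqrt s+C_1s\lambda^{k/(k+1)}.$$

Choose $\sqrt s=C_2\lambda^{-k/(k+1)}/(2C_1)$ and use $V^*(\tau,K)\ge w$. This proves (4.7) with $C'=C_2^2/(4C_1)$.

For $k=1$ we recover the order $1/2$ of [6]. No exponent attains order one for this contract.

### 4.3 Implicit time stepping

Finally, discretize (4.2) with arbitrary steps $\Delta_m>0$:

$$\frac{V^m-V^{m-1}}{\Delta_m}+LV^m-\phi(g-V^m)=b,\qquad V^0=g,\quad m=1,\dots,M.\tag{4.8}$$

Stacking these equations gives (1.1) with a block bidiagonal M-matrix whose row sums are nonnegative. Section 2 therefore applies to the whole computation. By (2.2), the error relative to the corresponding discrete complementarity problems is

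$$E=\max_m\|[g-V^m]_+\|_\infty .$$

Theorem 4.1 concerns continuous time and is not asserted for (4.8). Here the error $e=\|[g-V^1]_+\|_\infty$ of the first step takes the place of the European prices.

**Theorem 4.2** *Let $L$ have nonpositive off-diagonal entries and $L\mathbf 1\ge0$. For any number and lengths of the steps in (4.8),*

$$e\le E\le\Big(e^{1/k}+\frac{e}{\lambda\Delta_1}\Big)^k .$$

*Both bounds are sharp.*

*Proof* The lower bound is immediate, with equality for $M=1$. Let $t$ denote the upper bound, and put $\eta=t-e\ge0$. For $0<x\le e$, concavity gives

$$\phi(x+\eta)-\phi(x)\ge\phi(t)-\phi(e)=e/\Delta_1\ge x/\Delta_1 .$$

Thus $\phi(x)+x/\Delta_1\le\phi(x+\eta)$ for all $x\le e$, the case $x\le0$ being trivial. For $Z=V^1-\eta\mathbf 1$, it follows that

$$LZ-b\le LV^1-b=\phi(g-V^1)+(g-V^1)/\Delta_1\le\phi(g-Z).$$

If $V^{m-1}\ge Z$, this inequality and Lemma 2.1, applied to the matrix $\Delta_m^{-1}I+L$, give $V^m\ge Z$. Since $V^1\ge Z$, induction yields $g-V^m\le g-Z\le t\mathbf 1$ for every $m\ge1$.

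For sharpness, take one state, $L=0$, $g=0$, $b<0$ and equal steps. Then $-V^m$ increases to the root of $\phi(x)=-b$. The first step gives $-b=\phi(e)+e/\Delta_1$, so this root is $t$. □

## References

1. Butzer, P.L., Berens, H.: Semi-Groups of Operators and Approximation. Springer, Berlin (1967)
2. El Karoui, N., Kapoudjian, C., Pardoux, E., Peng, S., Quenez, M.C.: Reflected solutions of backward SDE's, and related obstacle problems for PDE's. Ann. Probab. **25**, 702–737 (1997)
3. Forsyth, P.A., Vetzal, K.R.: Quadratic convergence for valuing American options using a penalty method. SIAM J. Sci. Comput. **23**, 2095–2122 (2002)
4. Gobet, E., Wang, W.: Improved convergence rate for reflected BSDEs by penalization method. Preprint (2023)
5. Han, S.P., Mangasarian, O.L.: Exact penalty functions in nonlinear programming. Math. Program. **17**, 251–269 (1979)
6. Howison, S.D., Reisinger, C., Witte, J.H.: The effect of nonsmooth payoffs on the penalty approximation of American options. SIAM J. Financ. Math. **4**, 539–574 (2013)
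7. Jakobsen, E.R.: On error bounds for monotone approximation schemes for multi-dimensional Isaacs equations. Asymptot. Anal. **49**, 249–273 (2006)
8. Oikonomidis, K.A., Bodard, A., Laude, E., Patrinos, P.: Global convergence analysis of the power proximal point and augmented Lagrangian method. arXiv:2312.12205 (2023)
9. Ortega, J.M., Rheinboldt, W.C.: Iterative Solution of Nonlinear Equations in Several Variables. Academic Press, New York (1970)
10. Reisinger, C., Zhang, Y.: A penalty scheme for monotone systems with interconnected obstacles: convergence and error estimates. SIAM J. Numer. Anal. **57**, 1625–1648 (2019)
11. Sun, Z., Liu, Z., Yang, X.Q.: On power penalty methods for linear complementarity problems arising from American option pricing. J. Glob. Optim. **63**, 165–180 (2015)
12. Wang, S., Yang, X.Q.: A power penalty method for linear complementarity problems. Oper. Res. Lett. **36**, 211–214 (2008)
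13. Wang, S., Yang, X.Q., Teo, K.L.: Power penalty method for a linear complementarity problem arising from American option valuation. J. Optim. Theory Appl. **129**, 227–254 (2006)
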